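# The Retention Floor: What Any Provenance Log Must Store About Short Edited Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Very short text cannot carry a low-distortion watermark, and the usual remedy is to log what the model wrote. We determine how much such a log must retain. Suppose $N$ outputs of $L$ tokens must be recognized after editing, at false-positive rate $\alpha$. For memoryless text and edits, the optimal storage per recognized output is, to first order, $\Gamma_L(\ln(N/\alpha))-\ln N$ nats, where $\Gamma_L$ is the information-bottleneck curve of the edit channel. We call this the *retention floor*. It is at least
$$(1/\eta-1)\ln N+(1/\eta)\ln(1/\alpha),$$
where $\eta$ is the channel's contraction coefficient, with equality under redaction. Editing therefore makes the cost of each record grow with the number of records.

The lower bound holds for every data structure, including those that compress all outputs jointly and never identify a source. Its proof rests on a new container theorem for edit-robust detectors. The same floor bounds the privacy loss of a log and the entropy needed by a perfectly undetectable watermark. We extend the result to Markov text with insertions and deletions. Under redaction or uniform resampling, we also show that no hybrid of watermarking and logging beats sending each output to one of the two.

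## 1 Introduction

Providers of language models are increasingly required to make their output recognizable, including single sentences that have since been edited. Zhao et al. (2026) show that a watermark with a small distortion budget cannot do this below a critical length, the provenance horizon. They propose two remedies: check short outputs against a log, and route each output to whichever mechanism can handle it. Their log test controls false positives but has no coverage guarantee. It also retains what users asked the model to write, and they suggest storing only hashes or embeddings to limit that exposure.

This leaves the price of escaping the horizon unknown. How little can a log retain and still guarantee coverage? Can a weak watermark and a small log together do what neither does alone?

Without edits the answer is classical. An optimal approximate-membership filter stores $\ln(1/\alpha)$ nats per output, however many outputs there are (Carter et al., 1978). With edits, the strong data-processing argument behind the horizon gives a lower bound of about $\eta^{-1}\ln(1/\alpha)$, again independent of the volume $N$. Fingerprinting schemes need order $\ln N$ nats per output, because they work out *which* output a query came from.

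The difficulty is that provenance asks only *whether* the query came from some output. A detector may superimpose all records in a shared sketch and accept a region with no visible division into records. Fano's inequality then has no index to recover.

We prove that this freedom saves nothing beyond the $\ln N$ nats spent on record order. Every edit-robust detector splits into two parts. One has a description much shorter than $N$, so it cannot fit $N$ independent outputs. The other protects only a very rare set of texts, so every output it covers is expensive to store.

**Contributions.**

- We prove the **retention floor** for arbitrary logs (Theorem 1), even at a constant false-positive rate. It yields lower bounds for private logs and perfectly undetectable watermarks (Section 4).
- We give a **matching scheme** (Theorem 2) and extend the characterization to **Markov text with insertions and deletions** (Theorem 3, Section 5).
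- We find the **exact trade-off between distortion and storage** for a class of channels that includes redaction. Routing is optimal (Theorem 4, Section 6).
- We prove a **container theorem for detectors** (Proposition 1), which supplies the volume term in all these converses.

## 2 Related Work

**Provenance by retrieval.** Krishna et al. (2023) proposed retrieval as a defense against paraphrase, and Zhao et al. (2026) added conformal calibration. Voloshynovskiy et al. (2012) proposed modifying content to make its fingerprint more robust. Li et al. (2026) prove an $\Omega(\ln N)$ length cost for detecting distribution-preserving watermarks with $N$ pairwise independent user keys. Our bounds assume nothing about the structure of the key.

**Approximate membership.** Guo and Li (2026) determine the space needed for two-sided membership tests with exact queries. Distance-sensitive filters (Kirsch and Mitzenmacher, 2006; Goswami et al., 2017) and aggregated group verification (Gheisari et al., 2019) handle inexact queries. To our knowledge, this literature has no sharp bound on the volume term when false positives are measured on fresh text from the source.

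**Identification from compressed records.** Willems et al. (2003) found the capacity of a verbatim database. Tuncel (2009) found the storage cost of identification from separately compressed records, and our scheme is that construction with the order of records discarded. A recent preprint (arXiv:2612.50215) studies joint compression near the threshold at which a query can identify its source. Feldman et al. (2025) derive memorization bounds from strong data processing. Our converse requires neither separate compression nor identification.

**Structure of high-dimensional laws.** Austin (2018) approximates laws of sublinear dual total correlation (Han, 1978) by mixtures of products. We need to handle linear dual total correlation, with a sharp exponent. The fingerprint-and-container viewpoint comes from Balogh et al. (2015) and Saxton and Thomason (2015). We also use Occam's razor (Blumer et al., 1987), decorrelation by conditioning (Raghavendra and Tan, 2012), change of measure (Tyagi and Watanabe, 2020), and low-degree approximation (Linial et al., 1993).

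## 3 Problem Formulation

Let $q$ be a token law on a finite alphabet $\mathcal X$, and let $W$ be an edit kernel from $\mathcal X$ to a finite alphabet $\mathcal Y$. Assume that $q$ and $\bar q=W\circ q$ have full support. Text has law $Q=q^{\otimes L}$, the edit channel is $\mathcal E=W^{\otimes L}$, and edited text has law $\bar Q=\bar q^{\otimes L}$. As in Zhao et al. (2026), $Q$ describes both third-party text and unmarked model output.

**Definition 1** (Mechanism). A mechanism consists of a jointly distributed key $K$, outputs $X_1,\dots,X_N\in\mathcal X^L$, and log $\mathcal L$. The state $S=(K,\mathcal L)$ determines a set $A_S\subseteq\mathcal Y^L$ of flagged texts. The key has unlimited size and includes any detector coins or calibration data.

**Definition 2** (Calibration and coverage). The mechanism is $\alpha$-calibrated if $\mathbb E\,\bar Q(A_S)\le\alpha$. Its coverage is $\Pr[Y_J\in A_S]$, where $J$ is uniform on $\{1,\dots,N\}$ and $Y_j$ is a fresh edit of $X_j$.

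**Definition 3** (Distortion and storage). Per output, these are
$$D=\tfrac1N\,\mathbb E\,\mathrm{KL}(P_{X_1\dots X_N|K}\,\|\,Q^{\otimes N}),\qquad M=\tfrac1N\,I(\mathcal L;X_1,\dots,X_N\mid K).$$
The mechanism is *passive* if $D=0$.

A per-token distortion budget $\gamma$ corresponds to $D=\gamma L$. The quantity $NM$ is a lower bound on the expected size of the log in nats. Our schemes meet their bounds in actual expected size.

**Definition 4** (Contraction and bottleneck curve). Let $X\sim q$ be one token, $Y$ its edit, and $I_0=I(X;Y)$. Put
$$\eta=\sup_{p\ne q}\frac{\mathrm{KL}(W\circ p\|\bar q)}{\mathrm{KL}(p\|q)},\qquad \Gamma(r)=\min_{U-X-Y}\{I(U;X):I(U;Y)\ge r\},$$
and $\Gamma_L(s)=L\,\Gamma(s/L)$. We assume $0<\eta<1$.

The function $\Gamma$ is convex and finite on $[0,I_0]$, and a finite $U$ attains the minimum (Witsenhausen and Wyner, 1975). Also $\sup_U I(U;Y)/I(U;X)=\eta$ (Anantharam et al., 2013). Hence
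$$\Gamma(r)\ge r/\eta,\qquad \Gamma(r)/r\to1/\eta\quad\text{as } r\to0.\tag{1}$$

**The short-text regime.** Fix $q$, $W$, $\beta\in(0,1)$ and $c_0>0$. Let $N\to\infty$, with $L$ and $\alpha$ varying subject to
$$\ln\frac N\alpha\le(1-c_0)LI_0,\qquad \ln L\le(\ln N)^{1/7},\qquad N^{-1/c_0}\le\alpha\le1-\beta-c_0.\tag{2}$$
The first condition keeps the volume below the capacity of a verbatim log. The second allows all lengths from order $\ln N$ to beyond every power of $\ln N$.

## 4 The Retention Theorem

**Theorem 1** (Retention floor). *In regime (2), every passive $\alpha$-calibrated mechanism with coverage at least $1-\beta$ satisfies*
$$M\ge(1-\alpha-\beta-o(1))\,M^*,\qquad M^*=\Gamma_L\Big(\ln\frac N\alpha\Big)-\ln N.\tag{3}$$

*Proof sketch (full proof in Appendices A and B).* Suppose a small flagged set catches the edits of a set of texts whose probability is substantially above $e^{-M^*}$. An entropy calculation shows that these edits have dual total correlation at most $(1-c)\ln N$, after a few positions are discarded.

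Split the remaining positions into blocks. Given the other blocks, each block is nearly a product law and so has a short description. A container lemma assembles these local descriptions into one global description, whose length is about the exponential of the dual total correlation. That length is $o(N)$.

Repeating the argument removes a part of the flagged set that has description length $o(N)$. This part cannot fit $N$ independent outputs. What remains protects only a set of texts of probability about $e^{-M^*}$, and each output in that set costs $M^*$ nats. $\square$

**Corollary 1** (Closed form). *We have*
$$M^*\ge\Big(\frac1\eta-1\Big)\ln N+\frac1\eta\ln\frac1\alpha.\tag{4}$$
*The two sides are asymptotically equal when $L/\ln N\to\infty$. They are equal when each token is redacted independently with probability $\rho$, in which case $\eta=1-\rho$.*

*Proof.* Use (1). Under redaction, $I(U;Y)=(1-\rho)I(U;X)$ for every $U$. $\square$

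**Corollary 2** (Privacy loss grows with volume). *Suppose that, for every key, the log in Theorem 1 is $\varepsilon$-differentially private under replacement of one output. Then $\varepsilon\ge(1-\alpha-\beta-o(1))M^*$.*

*Proof.* The outputs are independent given $K$, so $NM\le\sum_jI(\mathcal L;X_j\mid X_{-j},K)\le N\varepsilon$. $\square$

**Corollary 3** (Undetectable watermarks pay the same floor). *Let a watermark with no log answer prompts $\Pi_1,\dots,\Pi_N$ that are independent of its key and unseen by its detector. Suppose the outputs have joint law $Q^{\otimes N}$ when averaged over key and prompts. In regime (2), $\alpha$-calibration and coverage $1-\beta$ require*
$$\frac1N\sum_jH(X_j\mid\Pi_j)\ge(1-\alpha-\beta-o(1))M^*.$$

*Proof.* Regard the key as the log of a passive mechanism. Independence of key and prompts gives
$$I(K;X_1,\dots,X_N)\le I(K;X_1,\dots,X_N\mid\Pi_1,\dots,\Pi_N)\le\sum_jH(X_j\mid\Pi_j).\qquad\square$$

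## 5 Matching Bound and Computed Frontier

**Theorem 2** (Achievability). *In regime (2), there is a passive $\alpha$-calibrated mechanism with coverage at least $1-\beta$ and $M\le(1-\alpha-\beta+o(1))M^*$.*

The scheme quantizes each output to a random codebook and stores the unordered set of codewords used (Appendix C).

**The frontier.** Table 1 evaluates (4) at the three edit strengths considered by Zhao et al. (2026).

| edit strength | $\eta^{-1}\log_2(1/\alpha)$ | $N=10^6$ | $N=10^9$ | $N=10^{12}$ |
|---|---|---|---|---|
| none (classical) | 6.6 | 6.6 | 6.6 | 6.6 |
| $\eta=0.8$ | 8.3 | 13.3 | 15.8 | 18.3 |
| $\eta=0.5$ | 13.3 | 33.2 | 43.2 | 53.2 |
| $\eta=0.2$ | 33.2 | 112.9 | 152.8 | 192.7 |

Table 1: The right side of (4) in bits per output at $\alpha=0.01$, beside the term that data processing alone accounts for. These are first-order values, not finite-size guarantees.

**Dependent text and unaligned edits.** Now let $Q$ be a stationary finite-order Markov chain with positive transition probabilities, such as a softmax model with a finite context window. Let the editor independently replace each token by a string of bounded length and concatenate the results. Assume that some string, for example the empty one, has positive probability under every token.

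Treat $n$ consecutive tokens as one letter. Let $I^{(n)}$ and $\Gamma^{(n)}$ be the quantities of Definition 4 for this letter and its edit, with every mutual information divided by $n$.

**Theorem 3** (Markov text, insertions and deletions). *Suppose $(\ln N)/L\to R>0$ and $\ln(1/\alpha)/L\to F>0$, with $R+F<\liminf_nI^{(n)}$. Then $\Gamma^{(n)}(R+F)$ converges. The least storage of a passive $\alpha$-calibrated mechanism with coverage at least $1-\beta$ satisfies*
$$M/L\to(1-\beta)\Big(\lim_n\Gamma^{(n)}(R+F)-R\Big).$$

The proof is in Appendix D.

## 6 Combining a Log with a Watermark

We return to memoryless text. A watermark could steer outputs toward texts that are cheap to log, and a detector could add weak evidence from the two sources. The next theorem shows that neither improves on routing.

Call $(q,W)$ *balanced* if the following holds for every joint law of $(U,X)$, whatever its $X$-marginal. With
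$$\mu=\mathbb E\,\mathrm{KL}(P_{X|U}\|q),\qquad \nu=\mathbb E\,\mathrm{KL}(W\circ P_{X|U}\|\bar q),$$
we have $\mu-\nu\ge\Gamma(r)-r$ for all $0\le r\le\min(\nu,I_0)$.

Redaction is balanced for every $q$, since $\nu=(1-\rho)\mu$. Token resampling is balanced for uniform $q$: applying a random cyclic shift to $X$ and appending the shift to $U$ makes $X$ uniform without changing $\mu$ or $\nu$.

**Theorem 4** (Routing is optimal). *Assume (2), $\alpha\le N^{-c_0}$, and that $(q,W)$ is balanced. Put $D^*=\Gamma_L(\ln(1/\alpha))$. Every $\alpha$-calibrated mechanism with coverage at least $1-\beta$ satisfies*
$$\frac D{D^*}+\frac M{M^*}\ge1-\beta-o(1).\tag{5}$$
*Conversely, fix $w_0,w_1\ge0$ with $1-\beta<w_0+w_1\le1$. Logging a fraction $w_0$ of the outputs and watermarking another fraction $w_1$ meets both error targets, with $M\le(w_0+o(1))M^*$ and $D\le(w_1+o(1))D^*$.*

The proof is in Appendix E.

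## 7 Discussion

**Recognition costs nearly as much as identification.** The first term of $M^*$ is Tuncel's storage cost for identifying a record among $N/\alpha$ candidates. The only saving available to a yes-or-no detector is the order of the records. Hashes, embeddings, shared sketches and trained classifiers all obey this bound.

**Distortion and storage scale differently.** At a fixed false-positive target, $D^*$ does not depend on volume, while $M^*$ grows with it. By Corollary 3, a watermark loses this advantage if its outputs must be jointly and perfectly undetectable.

## 8 Conclusion

A log can recognize short edited text that a low-distortion watermark cannot, and we have determined its cost to first order. The cost includes a term of at least $(1/\eta-1)\ln N$ that is absent without edits. On balanced channels the best combination of the two mechanisms is a linear trade-off, attained by routing.

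## Limitations

The results are asymptotic, and the error terms in our proofs decay slowly. Regime (2) excludes volumes polynomial in the length. The editors are random and oblivious, and we do not characterize adaptive or semantic paraphrase. The schemes know the source and channel and use codebooks of size polynomial in $N$. Corollary 3 does not apply to computational undetectability. We report no experiments.

## References

- V. Anantharam, A. Gohari, S. Kamath, and C. Nair. 2013. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
- T. Austin. 2018. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.
- J. Balogh, R. Morris, and W. Samotij. 2015. Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. 1987. Occam's razor. *Inf. Process. Lett.* 24.
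- L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. 1978. Exact and approximate membership testers. *STOC*.
- A. El Gamal and Y.-H. Kim. 2011. *Network Information Theory*. Cambridge University Press.
- V. Feldman, G. Kornowski, and X. Lyu. 2025. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
- M. Gheisari et al. 2019. Aggregation and embedding for group membership verification. arXiv:1812.03943.
- M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen. 2017. Distance sensitive Bloom filters without false negatives. *SODA*.
- A. Guo and J. Li. 2026. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906.
- T. S. Han. 1978. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36.
- *Information required to preserve past learning*. arXiv:2612.50215.
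- A. Kirsch and M. Mitzenmacher. 2006. Distance-sensitive Bloom filters. *ALENEX*.
- K. Krishna, Y. Song, M. Karpinska, J. Wieting, and M. Iyyer. 2023. Paraphrasing evades detectors of AI-generated text, but retrieval is an effective defense. *NeurIPS*.
- X. Li, Z. Gao, X. Feng, J. Jiang, Y. Sui, and J. Hu. 2026. Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003.
- N. Linial, Y. Mansour, and N. Nisan. 1993. Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40.
- P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- D. Saxton and A. Thomason. 2015. Hypergraph containers. *Invent. Math.* 201.
- E. Tuncel. 2009. Capacity/storage tradeoff in high-dimensional identification systems. *IEEE Trans. Inf. Theory* 55.
- H. Tyagi and S. Watanabe. 2020. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory* 66.
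- S. Voloshynovskiy, F. Farhadzadeh, O. Koval, and T. Holotyak. 2012. Active content fingerprinting: A marriage of digital watermarking and content fingerprinting. *WIFS*.
- F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz. 2003. On the capacity of a biometrical identification system. *ISIT*.
- H. Witsenhausen and A. Wyner. 1975. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory* 21.
- Y. Zhao, J. Wu, T. Zheng, Y. Liu, D. Guo, and S. M. Yiu. 2026. The provenance horizon: Short regulated text resists reliable watermarking under editing.

## A A Container Lemma

Let $(\Omega_s,m_s)$, $s=1,\dots,k$, be finite probability spaces without null points, with product $(\Omega,m)$. An *$s$-line* is obtained by fixing all coordinates except the $s$th, and we identify it with $\Omega_s$.

Fix $H\ge\max(2,\ln|\Omega|)$ and numbers $d_s>0$ and $\lambda_s\ge1$. For each $s$, fix a family $\mathcal F_s$ of at most $e^H$ subsets of $\Omega_s$, each of measure at most $\lambda_sd_s$.

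Call $A\subseteq\Omega$ *thick* if every nonempty intersection of $A$ with an $s$-line has measure at least $d_s$ and lies in a member of $\mathcal F_s$. Slices of a thick set are thick. By induction, a nonempty thick set has measure at least $d=\prod_sd_s$.

A *length function* is a map $\ell:2^\Omega\to[0,\infty]$ with
$$\ell(\emptyset)=0,\qquad \ell(C\cup C')\le\ell(C)+\ell(C'),\qquad \sum_Ce^{-\ell(C)}\le2.$$

**Lemma 1.** *Let $\xi\in(0,1)$ and $V=\prod_s(4H\lambda_s/\xi^2)$. There is a length function $\ell$ such that every thick set $A$ has a random set $C$ with*
$$\mathbb E\,[m(C)+d\,\ell(C)]\le V\,m(A),\qquad \mathbb E\,m(A\setminus C)\le6k\xi\,m(A).$$

*Proof.* We induct on $k$. For $k=0$ the space is a point, and we take $\ell=0$ and $C=A$.

For $k\ge1$ write $\Omega=\Omega_1\times\Omega'$, with primes marking the objects for the last $k-1$ factors. Put
$$\mathrm{cost}(G)=m'(G)+d'\ell'(G),\qquad \kappa=\xi/V',\qquad \omega=\xi\kappa d'/\lambda_1\le\xi d'.$$

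**Step 1: the decoder.** A *fingerprint* $\sigma$ is a finite list of pairs $(w,F)\in\Omega'\times\mathcal F_1$. For $y\in\Omega_1$, let $n_y(G)$ count the pairs with $y\in F$ and $w\in G$. Let $C_y\subseteq\Omega'$ minimize
$$\omega\,n_y(\Omega'\setminus C_y)+\kappa\,\mathrm{cost}(C_y),\tag{6}$$
with ties broken in a fixed order. Set $C(\sigma)=\{(y,w):w\in C_y\}$. The empty fingerprint gives $\emptyset$.

Define $\ell(C)$ as $3H$ times the least total size of fingerprints whose decoded sets have union $C$, or as $\infty$ if there are none. This is subadditive. The sum of $e^{-3H|\sigma|}$ over nonempty fingerprints is at most $\sum_{n\ge1}e^{-Hn}\le1/2$. Hence $\sum_Ce^{-\ell(C)}\le2$.

**Step 2: size and length.** Let $A$ be thick, with projection $P$ on $\Omega'$. Then $d_1m'(P)\le m(A)$. For $w\in P$, choose $F_w\in\mathcal F_1$ containing the line of $A$ over $w$. Form $\sigma$ by listing each pair $(w,F_w)$ an independent Poisson number of times, with mean $m'(w)/\omega$. Let $C=C(\sigma)$.

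Comparing $C_y$ with $\emptyset$ in (6) gives $\kappa\,\mathrm{cost}(C_y)\le\omega n_y(\Omega')$. Averaging over $\sigma$ and $y\sim m_1$,
$$\mathbb E\,\mathrm{cost}(C_y)\le\frac1\kappa\sum_{w\in P}m'(w)m_1(F_w)\le\frac{\lambda_1}\kappa m(A).\tag{7}$$
This bounds $\mathbb E\,m(C)$. Also
$$d\,\mathbb E\,\ell(C)\le\frac{3Hd\,m'(P)}\omega\le\frac{3H\lambda_1}{\xi\kappa}m(A).$$
The two bounds sum to at most $Vm(A)$.

**Step 3: the uncovered part.** Fix $y$ with nonempty slice $A_y$. Let $C'_y$ be the random set given by induction for $A_y$, drawn independently of $\sigma$. Put $G_y=A_y\cap C'_y$. Comparing $C_y$ with $C_y\cup C'_y$ in (6) gives
$$\omega\,\mathbb E\,n_y(G_y\setminus C_y)\le\kappa\,\mathbb E\,\mathrm{cost}(C'_y)\le\xi\,m'(A_y).$$

Every $w\in G_y$ has $y\in F_w$. So for fixed $C'_y$ and fixed $G$, the count $n_y(G_y\setminus G)$ is Poisson with mean $m'(G_y\setminus G)/\omega$. A Poisson variable $n$ with mean $z$ satisfies $\mathbb E\,e^{z/2-n}\le1$. Therefore
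$$\mathbb E\sum_G\exp\Big(\frac{m'(G_y\setminus G)}{2\omega}-n_y(G_y\setminus G)-\ell'(G)\Big)\le2.$$

Keep only the term $G=C_y$ and apply Jensen's inequality. Since $\omega\le\xi d'\le\xi m'(A_y)$,
$$\mathbb E\,m'(G_y\setminus C_y)\le2\omega\,\mathbb E\,[n_y(G_y\setminus C_y)+\ell'(C_y)+\ln2]\le4\xi m'(A_y)+\frac{2\omega}{d'}\,\mathbb E\,\mathrm{cost}(C_y).$$
By (7), the average over $y$ is at most $6\xi m(A)$. By induction, the sets $A_y\setminus C'_y$ contribute at most $6(k-1)\xi m(A)$ more. $\square$

## B Full Proof of Theorem 1

Write
$$v=\ln N,\quad a=\ln(1/\alpha),\quad u=v^{5/6},\quad k=\lceil v^{1/3}\rceil,\quad b=\lceil L/k\rceil.$$
By (2), $a=O(v)$, $v=O(L)$ and $k^2\ln L=O(u)$.

Let $\phi(s)=\Gamma_L(s)-s$ on $[0,(1-c_0/2)LI_0]$, extended by constants outside this interval. By convexity and (1), $\phi$ is nondecreasing and $O(1)$-Lipschitz. Moreover $M^*=a+\phi(v+a)$ is of order $v$.

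Let $\mathcal T$ be the set of texts whose empirical token law $p$ satisfies $\|p-q\|_2^2\le v^{1/2}/L$. Markov's inequality gives $Q(\mathcal T)\ge1-v^{-1/2}$.

Fix $\zeta\in(0,1)$. Implicit constants may depend on $q,W,c_0$ and $\zeta$, but not on the sets considered.

**Proposition 1** (Containers for detectors). *There is a family $\mathcal A$ of subsets of $\mathcal Y^L$, with $\ln|\mathcal A|=o(N)$, such that the following holds. For every $A$ with $\bar Q(A)\le\alpha/\zeta$, some $A^*\in\mathcal A$ satisfies*
$$\bar Q(A^*)\le\alpha e^{O(u)},\qquad Q\{x\in\mathcal T:\mathcal E(A\setminus A^*\mid x)\ge\zeta\}\le e^{-(1-\zeta)M^*}.$$

### B.1 The entropy profile

Call $(B,A)$ *admissible* if $B\subseteq\mathcal T$, $Q(B)\ge e^{-M^*}$, and $\mathcal E(A\mid x)\ge\zeta$ for all $x\in B$.

In B.1 and B.2, $(X,Y)\sim P$ denotes a text from $Q$ and its edit, conditioned on $B\times A$, and subscripts denote positions. For an independent uniform permutation $\pi$ of the positions, define
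$$U_j=(\pi,Y_{\pi(1)},\dots,Y_{\pi(j-1)}),\qquad \theta_j=\mathbb E\,\mathrm{KL}(P_{Y_{\pi(j)}|U_j}\|\bar q).$$
Convexity and symmetry make $\theta_j$ nondecreasing. The chain rule gives
$$\Theta:=\sum_j\theta_j=\mathrm{KL}(P_Y\|\bar Q)\ge\ln\frac1{\bar Q(A)}.$$

**Lemma 2.** *For an admissible pair there is $t\ge L/2$ with*
$$\sum_{j>t}\theta_j=O(u),\qquad L(\theta_t-\theta_{t-b})=O(u),\qquad \Theta+\phi(L\theta_t)\le\ln\frac1{Q(B)}+o(v).$$

*Proof.* **Step 1: the cost of conditioning.** Let $q(\cdot\mid y)$ be the posterior of a single token given its edit. Put
$$\chi=\frac1L\sum_i\mathbb E\,\mathrm{KL}(P_{X_i|Y}\|q(\cdot\mid Y_i)),\qquad \delta_j=\mathbb E\,\mathrm{KL}(P_{Y_{\pi(j)}|X,U_j}\|W(\cdot\mid X_{\pi(j)})).$$
The conditioning event has probability at least $\zeta Q(B)$. The chain rule and superadditivity of divergence from a product law give
$$\Theta+L\chi\le\ln\frac1{\zeta Q(B)}=O(v).\tag{8}$$
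The $\delta_j$ are nondecreasing, and $\sum_j\delta_j=\mathbb E\ln(1/\mathcal E(A\mid X))\le\ln(1/\zeta)$.

**Step 2: single-token bounds.** Define
$$\mu_j=\mathbb E\,\mathrm{KL}(P_{X_{\pi(j)}|U_j}\|q),\qquad \nu_j=\mathbb E\,\mathrm{KL}(W\circ P_{X_{\pi(j)}|U_j}\|\bar q).$$
For every $\xi>0$ there is a constant $\Lambda_\xi$ such that
$$\nu_j\le\eta\mu_j,\qquad \mu_j\le\theta_j+\chi,\qquad \theta_j\le(1+\xi)\nu_j+\Lambda_\xi\delta_j.\tag{9}$$

The first inequality is the definition of $\eta$. For the second, bound $\mu_j$ by the divergence of the pair $(X_{\pi(j)},Y_{\pi(j)})$ given $U_j$. Expand this with $Y_{\pi(j)}$ first, and then condition on all of $Y$ in the remaining term.

For the third, we use the inequality
$$\mathrm{KL}(p\|\bar q)\le(1+\xi)\,\mathrm{KL}(p'\|\bar q)+\Lambda_\xi\,\mathrm{KL}(p\|p')$$
for all laws $p,p'$ on $\mathcal Y$. If no constant worked, Pinsker's inequality and $\mathrm{KL}(p\|\bar q)=O(\|p-\bar q\|^2)$ would give counterexamples with $\|p-p'\|=o(\|p-\bar q\|)$. Along a convergent subsequence, $\mathrm{KL}(p'\|\bar q)/\mathrm{KL}(p\|\bar q)\to1$, by Taylor expansion if $p\to\bar q$ and by continuity otherwise. That is a contradiction. Now take $p=P_{Y_{\pi(j)}|U_j}$ and $p'=W\circ P_{X_{\pi(j)}|U_j}$. Joint convexity gives $\mathbb E\,\mathrm{KL}(p\|p')\le\delta_j$.

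**Step 3: choosing $t$.** Taking $(1+\xi)\eta<1$ in (9) gives $\theta_j=O(\chi+\delta_j)$. Let $\epsilon=v^{-1/6}$. For $j\le(1-\epsilon)L$ we have $L\delta_j=O(1/\epsilon)$, and hence $L\theta_j=O(v)$.

Starting from $\lfloor(1-\epsilon)L\rfloor$, take $\lfloor\epsilon L/b\rfloor$ downward steps of size $b$. By telescoping, one step from $t$ to $t-b$ has
$$L(\theta_t-\theta_{t-b})=O(v/(\epsilon k))=O(u).$$
Since $L-t=O(\epsilon L)$, we also have $\sum_{j>t}\theta_j=O(\epsilon L\chi+1)=O(u)$. As $\xi$ is arbitrary in (9),
$$L\nu_t\ge L\theta_t-o(v).\tag{10}$$

**Step 4: restoring the marginal.** Since $B\subseteq\mathcal T$, the law $p$ of $X_{\pi(t)}$ satisfies $\|p-q\|_2^2\le v^{1/2}/L$. Put $\tau=v^{-1/5}$ and define $\tilde p$ by $q=(1-\tau)p+\tau\tilde p$. Then $\tilde p\to q$, so $\tilde p$ is eventually a probability law. Also $L\tau\,\mathrm{KL}(\tilde p\|q)=O(v^{7/10})$.

Add to $U_t$ a new value of probability $\tau$, with conditional token law $\tilde p$. The resulting variable $U$ has token marginal $q$. When the token is passed through $W$, its two informations in Definition 4 are at most $\mu_t+o(v)/L$ and at least $(1-\tau)\nu_t$, respectively. Hence
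$$\phi(L\nu_t)\le L(\mu_t-\nu_t)+o(v).\tag{11}$$
By (9), (10) and (11), $\phi(L\theta_t)\le L\chi+o(v)$. Combining this with (8) completes the proof. $\square$

### B.2 One container

**Lemma 3.** *There are $c_1>0$ and a family $\mathcal C$ with $\ln|\mathcal C|\le N^{1-c_1}$, whose members satisfy $\bar Q(C)\le\alpha e^{O(u)}$, with the following property. If $(B,A)$ is admissible, $Q(B)\ge e^{-(1-\zeta)M^*}$ and $\bar Q(A)\le\alpha/\zeta$, then $P(Y\in C)\ge e^{-O(u)}$ for some $C\in\mathcal C$.*

*Proof.* **Step 1: small dual total correlation.** Since $\Theta\ge a-O(1)$, Lemma 2 gives
$$\phi(L\theta_t)\le\phi(v+a)-\zeta M^*+o(v).$$
The function $\phi$ is nondecreasing and Lipschitz, and $M^*$ has order $v$. So for some constant $c_1\in(0,1/5)$ and all large $N$,
$$L\theta_t-\Theta\le(1-5c_1)v.\tag{12}$$

Split $T=\{\pi(1),\dots,\pi(t)\}$, in this order, into $k$ blocks $T_s$ of size at most $b$. Define the following densities relative to products of $\bar q$, all evaluated at $Y$:

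- $f$ is the density of $Y$, and $f_T$ is the density of $Y_T$.
- $r_s$ is the conditional density of $Y_{T_s}$ given $Y_{T\setminus T_s}$.
- $g_s$ is the product over $i\in T_s$ of the conditional densities of $Y_i$ given $Y_{T\setminus T_s}$.

Put $\Delta=\sum_s\ln r_s-\ln f_T$. Its mean is the dual total correlation of the blocks, averaged over $\pi$. Symmetry gives $\mathbb E\ln r_s\le|T_s|\theta_t$ and $\mathbb E\ln g_s\ge|T_s|\theta_{t-b}$. By Lemma 2 and (12),
$$\mathbb E\,\Delta\le(1-4c_1)v,\qquad \mathbb E\sum_s\ln\frac{r_s}{g_s}=O(u),\qquad \mathbb E\ln\frac f{f_T}=O(u).$$

**Step 2: pointwise bounds.** If $\mathbb E\,e^{-Z}\le1$, the negative part of $Z$ has mean at most one. This applies to $\ln(f/f_T)$ and to each $\ln(r_s/g_s)$. It also applies to each term of $\Delta=\sum_s\ln(r_s/r'_s)$, where $r'_s$ is the conditional density of block $s$ given the earlier blocks.

Further, $P(f<e^{a-u})\le e^{a-u}\bar Q(A)=o(1)$ and $P(r_s<e^{-L})\le e^{-L}$. Markov's inequality now shows that, with probability at least $c_1/4$,
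$$\Delta\le(1-3c_1)v,\quad \sum_s\Big(\ln\frac{r_s}{g_s}\Big)_+\le O(u),\quad \ln f_T\ge a-O(u),\quad \min_sr_s\ge e^{-L}.\tag{13}$$
Fix a permutation for which this probability bound holds.

**Step 3: a thick set.** Partition the event (13), a subset of $\mathcal Y^T$, according to the integers
$$h=\lfloor\ln f_T\rfloor,\qquad z_s=\lfloor\ln r_s\rfloor,\qquad x_s=\lceil(\ln(r_s/g_s))_+\rceil.$$
Each takes $O(L)$ values. So one cell has probability at least a fixed $p_0=L^{-O(k)}$.

Treat the blocks as $k$ coordinates. Repeatedly delete the cell's intersection with any line on which the remaining cell has conditional probability below $p_0/(2k)$. Each line is used at most once, and the lines in one direction are disjoint. The final set $A_1$ therefore has $P(A_1)\ge p_0/2$.

On $A_1$ we have $r_s<e^{z_s+1}$. So each nonempty $s$-line of $A_1$ has reference measure at least
$$d_s=\frac{p_0}{2k}\,e^{-z_s-1}.$$

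Round each factor of $g_s$ up to a multiple of $1/L$, obtaining $\tilde g_s$. Its mean under the reference measure is at most $(1+1/L)^L\le e$. The line of $A_1$ lies in $\{\tilde g_s\ge e^{z_s-x_s}\}$, which has reference measure at most $e^{1+x_s-z_s}$. Let $\mathcal F_s$ consist of these level sets for all rounded product densities. There are $e^{O(L\ln L)}$ of them.

Thus $A_1$ is thick, with $H=O(L\ln L)$ and $\lambda_s=(2k/p_0)e^{2+x_s}$.

**Step 4: the container.** Apply Lemma 1 with $\xi=1/(36k)$. By (13), $\ln V=O(u+k^2\ln L)=O(u)$. Also
$$\bar Q(A_1)\le e^{-h}\le\alpha e^{O(u)},\qquad \frac{\bar Q(A_1)}{\prod_sd_s}\le\exp\Big(\sum_sz_s-h+O(u)\Big)\le N^{1-3c_1}e^{O(u)}.$$
Two applications of Markov's inequality give a set $C$ that covers at least half the reference measure of $A_1$ and satisfies
$$\bar Q(C)\le\alpha e^{O(u)},\qquad \ell(C)\le N^{1-2c_1}.$$
Since $f_T$ varies by a factor of at most $e$ on $A_1$, we get $P(C)\ge p_0/(4e)\ge e^{-O(u)}$.

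The length function depends only on the blocks and on the integers $z_s,x_s$, for which there are $e^{O(L\ln L)}$ choices. For each choice, at most $2\exp(N^{1-2c_1})$ sets have the required length. Let $\mathcal C$ contain those that also obey the measure bound, viewed as subsets of $\mathcal Y^L$. $\square$

*Proof of Proposition 1.* Start with $A^{(0)}=A$, and put
$$B^{(i)}=\{x\in\mathcal T:\mathcal E(A^{(i)}\mid x)\ge\zeta\}.$$
While $Q(B^{(i)})>e^{-(1-\zeta)M^*}$, take $C_i$ from Lemma 3 and set $A^{(i+1)}=A^{(i)}\setminus C_i$.

Each step multiplies the unconditioned probability of $B^{(i)}\times A^{(i)}$ by at most $1-e^{-O(u)}$. That probability is at least $\zeta e^{-M^*}$ while the process continues, so there are at most $e^{O(u)}$ steps. Let $A^*=\bigcup_iC_i$, and let $\mathcal A$ contain all unions of at most that many members of $\mathcal C$. Then $\ln|\mathcal A|\le N^{1-c_1}e^{O(u)}=o(N)$. $\square$

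### B.3 From containers to storage

Subscripts again index outputs.

**Step 1: the cost of fitting the outputs.** Let $\psi_S$ be a function on $\mathcal X^L$ chosen from the state. Apply the variational formula for divergence to $\sum_j\psi_S(X_j)$, conditionally on $S$. Since $\mathbb E\,\mathrm{KL}(P_{X_1\dots X_N|S}\|Q^{\otimes N})=N(D+M)$, we obtain
$$\mathbb E\,\psi_S(X_J)\le D+M+\mathbb E\ln\int e^{\psi_S}\,dQ.\tag{14}$$
If $\psi_S$ ranges over a fixed family of size $e^{o(N)}$, condition on $(K,\psi_S)$ instead. This replaces $M$ by $o(1)$. By data processing, both statements also hold for $Y_J$ and $\bar Q$.

**Step 2: small false-positive rates.** Suppose $a\ge v^{0.84}$, so that $a/u\to\infty$. With probability at least $1-\zeta$, the state satisfies $\bar Q(A_S)\le\alpha/\zeta$. For such states take $A_S^*$ from Proposition 1, and put
$$B_S=\{x\in\mathcal T:\mathcal E(A_S\setminus A_S^*\mid x)\ge\zeta\}.$$
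For other states let both sets be empty. The coverage is at most
$$2\zeta+\Pr[X_J\notin\mathcal T]+\Pr[Y_J\in A_S^*]+\Pr[X_J\in B_S].$$
Apply (14) to $(a-O(u))\mathbf 1_{A_S^*}$ and to $(1-\zeta)M^*\mathbf 1_{B_S}$. In both cases the exponential integral is at most $2$. So every $\alpha$-calibrated mechanism satisfies
$$\text{coverage}\le2\zeta+\Pr[X_J\notin\mathcal T]+\frac{D+1}{a-O(u)}+\frac{D+M+1}{(1-\zeta)M^*}.\tag{15}$$
For a passive mechanism the two middle terms tend to zero. As $\zeta$ is arbitrary, $M\ge(\text{coverage}-o(1))M^*$.

**Step 3: larger false-positive rates.** Suppose $a<v^{0.84}$. We construct a detector with a small false-positive rate for a slightly cleaner channel, using the same state.

Let $Z$ show each original token with probability $\zeta$ and its edit otherwise, and let it record which case occurred. Generate $Y$ from $Z$ by editing the revealed tokens. Write $Q_Z$ for the law of $Z$ when $X\sim Q$. The channel to $Z$ has contraction coefficient $\zeta+(1-\zeta)\eta<1$.

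For one token, $I(U;Z)=\zeta I(U;X)+(1-\zeta)I(U;Y)$. So the new bottleneck curve $\Gamma'$ satisfies $\Gamma'(r)\le\Gamma(r)$ and $\Gamma'(r)\ge\Gamma(r-\zeta\Gamma(r))$. For small $\zeta$, it follows that
$$\Gamma'_L(v)-v\ge M^*-c_2\zeta v-o(v),\tag{16}$$
where $c_2$ does not depend on $\zeta$.

Letting $p\to q$ in Definition 4 shows that the squared maximal correlation of a token and its edit is at most $\eta$. Conditional expectation given $Z$ therefore multiplies the squared norm of a mean-zero function of one edited token by at most
$$\varrho=1-\zeta+\zeta\eta<1.$$
In the orthogonal product decomposition, it multiplies squared norms at degree $j$ by at most $\varrho^j$, and it keeps different degrees orthogonal.

Let $n=\lfloor v/(2\ln(|\mathcal Y|L))\rfloor$. Functions of degree at most $n$ form a space of dimension at most $(|\mathcal Y|L)^n\le\sqrt N$. Its unit ball has a $\varrho^{n/2}$-net of size $e^{o(N)}$. Choose a net point $p_S$ within this distance of the projection of $\mathbf 1_{A_S}$.

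Let $g_S(z)$ be $\mathbb E[p_S(Y)\mid Z=z]$ clipped to $[0,1]$, and let $h_S(z)=\Pr[Y\in A_S\mid Z=z]$, both with the state held fixed. Then
$$\|h_S-g_S\|_{L^2(Q_Z)}\le2\varrho^{n/2}.$$
Consequently $A'_S=\{h_S>g_S+\zeta\}$ has $Q_Z$-measure at most $4\varrho^n/\zeta^2=e^{-a'}$. Here $a'$ is of order $v/\ln L$, so (2) gives $v^{0.84}\le a'=o(v)$.

Apply the small-family form of (14) to $\zeta g_S$, for the channel to $Z$. Using $e^{\zeta g}\le1+\zeta g+\zeta^2$ gives
$$\mathbb E\,g_S(Z_J)\le\mathbb E\int g_S\,dQ_Z+\zeta+o(1)\le\alpha+\zeta+o(1).$$
But $\mathbb E\,h_S(Z_J)\ge1-\beta$. Thus
$$\Pr[Z_J\in A'_S]\ge1-\alpha-\beta-2\zeta-o(1).$$
Step 2 applies to $A'_S$ and the cleaner channel, whose floor is at least the left side of (16). Letting $\zeta\to0$ proves Theorem 1. $\square$

## C Proof of Theorem 2

By (1), using only the first $\min(L,\lceil(v+a)/r_0\rceil)$ tokens increases $M^*$ by an arbitrarily small multiple of $v$, provided the constant $r_0$ is small enough. After this truncation and passage to a subsequence, we may assume $(v+a)/L\to r\in(0,I_0)$.

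Fix a small $\zeta>0$. Choose a finite $U$ with $I(U;Y)\ge r+3\zeta$ and $I(U;X)=\Gamma(r+3\zeta)$. We use three standard facts, valid for suitably small typicality tolerances (El Gamal and Kim, 2011, Chapters 2 and 3):

1. Given a typical text, a codebook of $G=\lceil e^{L(I(U;X)+\zeta)}\rceil$ independent $U$-sequences contains a jointly typical codeword with probability $1-o(1)$.
2. If a codeword and a text are jointly typical, so are the codeword and the edited text with probability $1-o(1)$.
3. A fixed codeword is jointly typical with a draw from $\bar Q$ with probability at most $e^{-L(I(U;Y)-\zeta)}$.

The key contains the codebook. For the first $\lceil wN\rceil$ outputs, choose jointly typical codewords where possible and store their unordered set. Flag a query if it is jointly typical with a stored codeword.

The coverage is at least $w-o(1)$. The false-positive rate is at most $Ne^{-L(r+2\zeta)}=o(\alpha)$. There are at most $(eG/n)^n$ sets of at most $n$ codewords. So for $w$ bounded away from zero, the storage per output is at most
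$$w(\ln G-v+O(1))=w(M^*+O(\zeta L)),$$
where the last implicit constant does not depend on $\zeta$.

To use the remaining false-positive allowance, let the key select, with probability $\alpha'=(1-\zeta)\alpha$, a mode that stores nothing and flags everything. Choose $w$ so that $(1-\alpha')w=1-\beta-\alpha'+\zeta$, which is possible for $\zeta<\beta$. Both error targets then hold, and letting $\zeta\to0$ gives the theorem. When $\alpha\to0$, the extra mode can be omitted. $\square$

## D Proof of Theorem 3

Fix a large block size $n$. We show that the lower and upper limits of the optimal $M/L$ both lie within $O((\ln n)/n)$ of $(1-\beta)(\Gamma^{(n)}(R+F)-R)$. This proves both assertions.

The curves $\Gamma^{(n)}$ are convex and bounded by $\ln|\mathcal X|$. Hence they are uniformly Lipschitz near $R+F$ for large $n$.

Let $Q_n$ draw the $\lfloor L/n\rfloor$ complete blocks independently. Positivity and finite memory show that $Q_n$ and the corresponding marginal of $Q$ differ pointwise by a factor of at most $e^{O(L/n)}$. The same holds after editing with block boundaries shown.

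Under $Q$, the empirical block frequencies have variance $O_n(1/L)$. So the typical set $\mathcal T$ for blocks still has probability $1-o(1)$. The block channel has $\eta<1$, because one output has positive probability under every input.

**Lower bound.** Give the detector the edits of the complete blocks, with boundaries. Let it accept if some possible edit of the final incomplete block extends their concatenation to an originally flagged text. Coverage does not decrease.

Every possible extension has conditional probability bounded below by a constant depending on $n$. So the new false-positive rate under $Q_n$ is at most $\alpha e^{O(L/n)}$. Relative to $Q_n$, the mechanism has distortion $D=O(L/n)$ and storage at most $M$. Inequality (15) gives
$$\liminf M/L\ge(1-\beta)\big(\Gamma^{(n)}(R+F)-R\big)-O(1/n).$$

**Upper bound.** Run the scheme of Appendix C on blocks. A received string has at most $G_0=e^{O(L(\ln n)/n)}$ parsings into edited blocks. Flag it if some parsing is jointly typical with a stored codeword and has conditional probability at least $1/(LG_0)$ given the string, under the edited source law.

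The true parsing fails the probability condition with probability at most $1/L$, so coverage is preserved. Each flagged string has probability at most $LG_0$ times that of a jointly typical parsing. The false-positive bound therefore grows by a factor of at most $LG_0e^{O(L/n)}$. Raising $I(U;Y)$ by $O((\ln n)/n)$ per token compensates, at a storage cost of the same order. $\square$

## E Proof of Theorem 4

**Lower bound.** In proving Proposition 1, typicality was used only to obtain (11). For a balanced pair, (11) holds by definition. We may therefore take $\mathcal T=\mathcal X^L$ in Lemma 2 and Proposition 1.

Define $A_S^*$ and $B_S$ as in B.3, and put
$$B_S^*=\{x:\mathcal E(A_S^*\mid x)\ge\zeta\}.$$
We claim that $Q(B_S^*)\le e^{-(1-\zeta)D^*}$ for large $N$. Since $D^*=a+\phi(a)\le M^*$, this is immediate unless $(B_S^*,A_S^*)$ is admissible. In that case $\Theta\ge a-O(u)$ and $L\theta_t\ge\sum_{j\le t}\theta_j\ge a-O(u)$. Lemma 2 then gives $\ln(1/Q(B_S^*))\ge D^*-o(v)$. The claim follows because $D^*$ has order $v$.

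Put $w_1=\Pr[X_J\in B_S^*]$ and $w_0=\Pr[X_J\in B_S\setminus B_S^*]$. Coverage requires $w_0+w_1\ge1-\beta-3\zeta$.

Apply (14) to $(1-\zeta)(D^*\mathbf 1_{B_S^*}+M^*\mathbf 1_{B_S\setminus B_S^*})$. Since $A_S^*$ determines $B_S^*$, the small-family form applies to $(1-\zeta)D^*\mathbf 1_{B_S^*}$. We obtain
$$(1-\zeta)(w_1D^*+w_0M^*)\le D+M+\ln3,\qquad (1-\zeta)w_1D^*\le D+1.$$
Multiply the first inequality by $1/M^*$ and the second by $1/D^*-1/M^*\ge0$, and add. This gives
$$(1-\zeta)(w_0+w_1)\le\frac D{D^*}+\frac M{M^*}+o(1).$$
Letting $\zeta\to0$ proves (5).

**Routing.** Truncate as in Appendix C, and pass to a subsequence on which $a/L\to r>0$. Choose $U$ attaining $\Gamma(r+3\zeta)$, and fix one sequence whose empirical law tends to that of $U$.

For a fraction $w_1$ of the outputs, draw the tokens from $P_{X|U}$ along this sequence. Each such output costs distortion $D^*+O(\zeta L)$. The joint-typicality test against the fixed sequence detects it with probability $1-o(1)$, at false-positive rate $o(\alpha)$.

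Log another fraction $w_0$ as in Appendix C, and flag a query if either test fires. Letting $\zeta\to0$ completes the proof. $\square$
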